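# Angle Restrictions for Identity of Nearest-Neighbor and Potential-Function Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For suitably located samples, the nearest-neighbor rule and the potential-function classifier share a decision surface made of hyperplanes. The freedom available in the angles between these hyperplanes is studied for the exponential (Gaussian) potential with equal or rational sample weights. However many samples are used, the $k(k-1)/2$ angles of $k$ concurrent hyperplanes in a potential-function surface have at most $k$ degrees of freedom, and at most two in the plane. Hence almost no four concurrent hyperplanes lie in such a surface; in dimension four or more, concurrency need not be assumed. If both rules may use rational subclass priors, any three concurrent hyperplanes form a common surface, and the bound $k$ is attained in $R^d$ for $3\le k\le d$.

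## 1. INTRODUCTION

The decision surfaces of the nearest-neighbor rule [1] and the potential-function classifier [2] were compared heuristically in [3]. Srihari, White, and Snabb [4] studied when they are identical. They gave a symmetry condition, and a weaker weighting condition that each hyperplane of a common surface must satisfy. In all their examples, intersecting hyperplanes are mirrors of a regular polygon. Such symmetry is forced if the hyperplanes are to persist for every width of the potential, which is the situation studied by Agranovsky and Quinto [5]. At a single width, one might hope to obtain arbitrary angles from the weighting condition by taking enough samples.

We show that this is impossible. For the exponential potential with equal or rational weights, $k$ concurrent hyperplanes have at most $k$ angular degrees of freedom, whatever the number of samples. A construction with rational subclass priors attains the bound when $3\le k\le d$. The proof of the bound combines an elementary argument on towers of square roots with the method of Ax [6]. Ax's theorem has been applied to the modes of Gaussian mixtures in [7], and degenerations related to ours are used to solve exponential equations in [8].

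## 2. PRELIMINARIES

Let classes $C_1$ and $C_2$ have finitely many samples $\mathbf a_{ij}\in R^d$, $d\ge2$, not necessarily distinct. Put

$$g_{ij}(\mathbf x)=w_{ij}K[\mathbf x,\mathbf a_{ij}],\qquad K[\mathbf x,\mathbf y]=\exp(-h\|\mathbf x-\mathbf y\|^2),\quad h>0 .$$

The weights $w_{ij}$, which are proportional to the prior probabilities of the subclasses, are assumed to be *positive rational numbers*. As in [4], rule $D_1$ selects the class with the larger $\max_j g_{ij}$, and rule $D_2$ the class with the larger $\sum_j g_{ij}$. The surface of a rule is the set on which the classes tie.

Rule $D_2$ is the *potential-function* (pf) classifier, for which rational weights amount to repeated samples. With equal weights, $D_1$ is the *nearest-neighbor* (n–n) rule. A set that is the surface of both rules is an *identity surface*.

We exclude the case where the two potentials agree everywhere. After coincident samples are merged, the pf surface is the zero set of

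$$f(\mathbf x)=\sum_{\mathbf p\in S}w_{\mathbf p}K[\mathbf x,\mathbf p],$$

where $S$ is finite and nonempty and the $w_{\mathbf p}$ are nonzero rationals of either sign.

Let $H_1,\dots,H_k$ be *concurrent* hyperplanes, that is, hyperplanes with a common point. By translation and scaling, take this point as the origin and $h=1$. Let $\mathbf u_i$ be a unit normal of $H_i$, and write

$$\ell_i(\mathbf x)=\mathbf u_i\cdot\mathbf x,\qquad \rho_{ij}=\mathbf u_i\cdot\mathbf u_j .$$

We call $(\rho_{ij})$ the *angle matrix* and regard it as a point of $R^{k(k-1)/2}$.

On $H_i$, the function $\exp(2\mathbf x\cdot\mathbf p)$ depends only on the line through $\mathbf p$ parallel to $\mathbf u_i$, and different lines give linearly independent functions. Thus $H_i$ lies in the pf surface iff

$$\sum_{\mathbf p\in S\cap L}w_{\mathbf p}\exp(-\|\mathbf p\|^2)=0\quad\text{for every line }L\text{ parallel to }\mathbf u_i. \tag{1}$$

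This is the weighting condition of [4]. Let $\mathcal A_k(d)$ be the set of angle matrices of $k$ concurrent hyperplanes contained in some pf surface in $R^d$. The surface may have other parts, and the number of samples is unrestricted.

## 3. IDENTITY WITH PRESCRIBED ANGLES

We begin with a sufficient condition. The samples form a projected cube with alternating labels, a standard configuration in discrete tomography [9].

LEMMA 1. *Suppose there are $t_1,\dots,t_k>0$ such that $\exp(t_it_j\rho_{ij})$ is rational for all $i<j$. Then $H_1\cup\dots\cup H_k$ is an identity surface, with $2^{k-1}$ samples in each class.*

*Proof.* For $I\subseteq\{1,\dots,k\}$ take the sample and weight

$$\mathbf p_I=\frac12\Big(\sum_{i\in I}t_i\mathbf u_i-\sum_{j\notin I}t_j\mathbf u_j\Big),\qquad w_I=\prod_{i\in I,\ j\notin I}\exp(-t_it_j\rho_{ij}),$$

with class determined by the parity of $|I|$. Since $\log w_I=\|\mathbf p_I\|^2-\|\mathbf p_\varnothing\|^2$,

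$$w_IK[\mathbf x,\mathbf p_I]=K[\mathbf x,\mathbf p_\varnothing]\prod_{i\in I}e^{2t_i\ell_i(\mathbf x)}. \tag{2}$$

The alternating sum of these terms is $K[\mathbf x,\mathbf p_\varnothing]\prod_i(1-e^{2t_i\ell_i(\mathbf x)})$, which vanishes exactly on the hyperplanes.

Off the hyperplanes, (2) has the unique maximizer $I=\{i:\ell_i(\mathbf x)>0\}$. On $H_i$, inserting or deleting $i$ changes the class of a maximizer without changing its value. So $D_1$ has the same surface.

THEOREM 1. *With rational weights allowed in both rules:*

(i) *any three concurrent hyperplanes form an identity surface, with four samples in each class;*

(ii) *for $3\le k\le d$, every nonempty open set of positive definite angle matrices contains a $k$-dimensional manifold of angle matrices of identity surfaces.*

*Proof.* For (i), require $t_it_j|\rho_{ij}|=\log2$ whenever $i<j$ and $\rho_{ij}\ne0$. These are at most three independent linear equations in $\log t_1,\log t_2,\log t_3$, so Lemma 1 applies.

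For (ii), choose $\rho^0$ in the open set with every $\exp(\rho^0_{ij})$, $i<j$, rational and different from 1. For $(t_1,\dots,t_k)$ near $(1,\dots,1)$, the numbers $\rho_{ij}=\rho^0_{ij}/(t_it_j)$ define a matrix in the same open set. It is realized by unit vectors in $R^d$, and Lemma 1 applies. The map $t\mapsto\rho$ is an immersion, since for $k\ge3$ the sums $\log t_i+\log t_j$ determine the $\log t_i$ linearly.

For example, three concurrent hyperplanes with all $\rho_{ij}>0$ are obtained with weights $4,1,1,1$ in each class. With arbitrary real weights the construction would give all angles, so an assumption on the weights is needed in what follows.

The construction also shows that the equations (1) can be highly dependent. An upper bound therefore cannot be obtained by counting equations and unknowns.

## 4. REDUCING THE WEIGHTING CONDITION

A *family* is a solution of (1) in which the normals and the distinct samples are real-analytic functions on an open ball $B\subset R^s$. The weights, and the grouping of samples into lines parallel to each $\mathbf u_i$, are fixed. We require that the coordinates $\theta_1,\dots,\theta_s$ of $B$ be $s$ of the cosines $\rho_{ij}$. Our aim is to bound $s$. In this section (1) is replaced by algebraic conditions on a subset of the samples.

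Let $M$ be the quotient field of the ring of complex-valued real-analytic functions on $B$. The elements killed by all $\partial_a=\partial/\partial\theta_a$ are the constants $\mathbb C$.

For a field $F\supseteq\mathbb C$, let $\Omega_F$ be its space of Kähler differentials over $\mathbb C$. Elements of $F$ are algebraically independent over $\mathbb C$ iff their differentials are linearly independent. For $F\subseteq M$, the map $\Omega_F\otimes_FM\to\Omega_M$ is injective. These differentials record only algebraic relations, so $\mathrm d(e^\zeta)$ need not equal $e^\zeta\mathrm d\zeta$.

We also use resolution of singularities [10]. A finitely generated field over $\mathbb C$ is the function field of a smooth projective variety, on which the zeros and poles of finitely many given nonzero functions lie in a divisor with simple normal crossings.

The first lemma is the main step of Ax's argument [6].

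LEMMA 2. *Let $\zeta_1,\dots,\zeta_r$ be analytic functions on $B$, no nonzero integer combination of which is constant, and let $\eta_l=e^{-\zeta_l}$. Then the forms $\omega_l=\mathrm d\zeta_l+\mathrm d\eta_l/\eta_l$, together with $\mathrm d\theta_1,\dots,\mathrm d\theta_s$, are linearly independent over $M$.*

*Proof.* The linear functional $\mathrm dy\mapsto\partial_ay$ kills each $\omega_l$. It takes $\mathrm d\theta_a$ to 1 and the other $\mathrm d\theta_b$ to 0. It is therefore enough to exclude a relation $\sum c_l\omega_l=0$.

Take a shortest such relation, with one coefficient equal to 1. The Lie derivative

$$y\,\mathrm dz\mapsto(\partial_ay)\,\mathrm dz+y\,\mathrm d(\partial_az)$$

kills each $\omega_l$. Thus $\sum(\partial_ac_l)\omega_l=0$, and minimality gives $c_l\in\mathbb C$.

On a smooth projective model of $\mathbb C(\zeta,\eta)$ we now have $\sum c_l\,\mathrm d\eta_l/\eta_l=-\mathrm d(\sum c_l\zeta_l)$. The left side has at most simple poles, so $\sum c_l\zeta_l$ has no pole and is constant. Taking residues, $\sum c_l\operatorname{ord}_\Gamma\eta_l=0$ for every prime divisor $\Gamma$.

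These equations have integer coefficients, so they have a nonzero integer solution $\nu$. Then $\prod\eta_l^{\nu_l}$ has no zeros or poles and is constant. Hence $\sum\nu_l\zeta_l$ is constant, a contradiction.

The next lemma is a known type of statement in the Hodge theory of logarithmic forms [11]. We give a direct proof.

LEMMA 3. *Let $F$ be finitely generated over $\mathbb C$, let $\eta_1,\dots,\eta_r\in F^*$, and let $A$ be a real $n\times r$ matrix. Suppose the forms $\alpha_a=\sum_lA_{al}\,\mathrm d\eta_l/\eta_l$, $1\le a\le n$, are linearly independent over $F$. Then there is a valuation $v:F^*\to\mathbb Z^n$, with lexicographic order and trivial on $\mathbb C^*$, such that $AV$ is invertible, where $V$ has rows $v(\eta_l)$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Take a smooth projective model $Y$ of $F$, of dimension $m\ge n$, on which the zeros and poles of the $\eta_l$ lie in a simple normal crossing divisor $\Gamma$. We first show that the nonzero form $\alpha=\alpha_1\wedge\dots\wedge\alpha_n$ has a pole.

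Suppose it is holomorphic. Let $\psi$ be a Kähler form and put

$$\varphi=\sum_lA_{1l}\log|\eta_l|^2,\qquad \Theta=\varphi\,\alpha\wedge\bar\alpha_2\wedge\dots\wedge\bar\alpha_n\wedge\psi^{m-n}.$$

Since $A$ is real, $\mathrm d\varphi=\alpha_1+\bar\alpha_1$ off $\Gamma$. Hence $\mathrm d\Theta=\pm\alpha\wedge\bar\alpha\wedge\psi^{m-n}$. This is a nonzero constant times $|\alpha|^2\psi^m$, so its integral is not zero.

Let $\sigma$ be the squared length, in a smooth Hermitian metric, of a section defining $\Gamma$. Put $\chi_\varepsilon=\chi(\sigma/\varepsilon)$, where $\chi$ is smooth, equals 0 on $[0,1]$, and equals 1 on $[2,\infty)$. As $\Theta$ has type $(m,m-1)$, Stokes' theorem gives

$$\int_Y\chi_\varepsilon\,\mathrm d\Theta=-\int_Y\bar\partial\chi_\varepsilon\wedge\Theta. \tag{3}$$

Locally $\Gamma$ is given by $z_1\cdots z_q=0$. The forms $\bar\alpha_a$ and $\bar\partial\chi_\varepsilon=(\sigma/\varepsilon)\chi'(\sigma/\varepsilon)\,\bar\partial\log\sigma$ have uniformly bounded coefficients in the basis

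$$\mathrm d\bar z_1/\bar z_1,\ \dots,\ \mathrm d\bar z_q/\bar z_q,\ \mathrm d\bar z_{q+1},\ \dots,\ \mathrm d\bar z_m .$$

Each basis element occurs at most once in a wedge product. The right integrand in (3) is therefore dominated by a multiple of the integrable function $(1+\sum_{b\le q}|\log|z_b||)/|z_1\cdots z_q|$. It tends to zero off $\Gamma$ as $\varepsilon\to0$. So (3) gives $\int\mathrm d\Theta=0$, a contradiction.

Thus $\alpha$ has a pole along a component $\Gamma_1$ of $\Gamma$. Let $v_1$ be the order along $\Gamma_1$, and choose $\tau\in F$ with $v_1(\tau)=1$. For $y\in F^*$ write $y'=y\tau^{-v_1(y)}$. Then

$$\alpha_a=c_a\,\mathrm d\tau/\tau+\alpha_a',\qquad c_a=\sum_lA_{al}v_1(\eta_l),\qquad \alpha'_a=\sum_lA_{al}\,\mathrm d\eta_l'/\eta_l' .$$

The $\alpha_a'$ are regular at a general point of $\Gamma_1$, so some $c_a\neq0$. Invertible real row operations on $A$ affect neither hypothesis nor conclusion. We may therefore assume $c=(1,0,\dots,0)$.

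The residue of $\alpha$, which is nonzero, is then the restriction of $\alpha_2'\wedge\dots\wedge\alpha_n'$ to $\Gamma_1$. By induction there is a valuation $v'$ of $\mathbb C(\Gamma_1)$ for the functions $\eta_l'|_{\Gamma_1}$ and the last $n-1$ rows of $A$. Set $v(y)=(v_1(y),v'(y'|_{\Gamma_1}))$. The matrix $AV$ has first column $c$ and an invertible lower right block, so it is invertible.

LEMMA 4. *For every family there are a field $E_0$, with $\mathbb C\subseteq E_0\subseteq M$, and a nonempty subset $T\subseteq S$ such that:*

(i) *$\theta_1,\dots,\theta_s$ are algebraically independent over $E_0$;*

(ii) *$\|\mathbf p\|^2-\|\mathbf q\|^2\in E_0$ for all $\mathbf p,\mathbf q\in T$;*

(iii) *for every $\mathbf p\in T$ and every $i$, the set $T$ contains a point $\mathbf p+t\mathbf u_i$ with $0\ne t\in M$.*

*Proof.* Modulo constants, the functions $\|\mathbf p\|^2$ generate a free abelian group. Choose integer combinations $\zeta_1,\dots,\zeta_r$ of them that form a basis, and write

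$$\|\mathbf p\|^2=\nu_{\mathbf p}\cdot\zeta+\text{const},\qquad \nu_{\mathbf p}\in\mathbb Z^r.$$

Put $\eta_l=e^{-\zeta_l}$ and $F=\mathbb C(\eta)$. The term $w_{\mathbf p}\exp(-\|\mathbf p\|^2)$ is a nonzero constant times the monomial $\eta^{\nu_{\mathbf p}}$. So the equations (1) hold in $F$.

Let $N$ be the space of row vectors $\lambda\in M^r$ for which $\sum\lambda_l\,\mathrm d\zeta_l$ is in the span of the $\mathrm d\theta_a$, and let $n=\dim N$. Choose among the $\zeta_l$ a transcendence basis of $\mathbb C(\theta,\zeta)$ over $\mathbb C(\theta)$. Each of the $n$ remaining $\zeta_l$ satisfies a polynomial relation with this basis and $\theta$. The relation can be taken with real coefficients, since the functions are real, and of least degree in $\zeta_l$. Differentiating these relations gives an $n\times r$ matrix $\Lambda$ of real-valued analytic functions whose rows are a basis of $N$.

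Modulo the $\mathrm d\theta_a$, the forms $\sum_l\Lambda_{al}\,\mathrm d\eta_l/\eta_l$ equal $\sum_l\Lambda_{al}\omega_l$. By Lemma 2 they are independent. Let $P$ be the matrix over $F$ whose rows express the $\mathrm d\eta_l/\eta_l$ in a basis of $\Omega_F$. Then $\Lambda P$ has a nonzero minor of order $n$.

Choose $\theta^0\in B$ at which the entries of $P$ are defined and this minor is nonzero. Put $A=\Lambda(\theta^0)$. The same minor of $AP$ is nonzero at $\theta^0$, and hence nonzero in $F$. Lemma 3 now supplies $v$ and $V$ with $AV$ invertible. In particular $\det(\Lambda V)\neq0$ in $M$, so

$$\lambda\in N\ \text{ and }\ \lambda V=0\quad\text{imply}\quad\lambda=0. \tag{4}$$

Let $\nu^1,\dots,\nu^{r-n}$ be a basis of the lattice $\{\nu\in\mathbb Z^r:\nu V=0\}$, and put

$$E_0=\mathbb C(\nu^1\cdot\zeta,\dots,\nu^{r-n}\cdot\zeta).$$

By (4), the differentials of these generators and of the $\theta_a$ are independent. This gives (i).

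Let $T$ consist of the samples for which $v(\eta^{\nu_{\mathbf p}})=\nu_{\mathbf p}V$ is least. For $\mathbf p,\mathbf q\in T$ we have $(\nu_{\mathbf p}-\nu_{\mathbf q})V=0$, which gives (ii). In a vanishing sum of nonzero terms the least valuation occurs at least twice. Applied to (1), this gives (iii).

## 5. ANGLE RESTRICTIONS

Fix $E_0$ and $T$ as in Lemma 4. Call a point $\mathbf q=\mathbf p+t\mathbf u_i$ as in (iii) an *$i$-partner* of $\mathbf p$. It satisfies

$$\ell_i(\mathbf q)^2-\ell_i(\mathbf p)^2=\|\mathbf q\|^2-\|\mathbf p\|^2\in E_0,\qquad \ell_j(\mathbf q)=\ell_j(\mathbf p)+t\rho_{ij}. \tag{5}$$

Taking partners alternately in two directions gives an infinite walk in the finite set $T$. If the walk has too many free parameters, the roots of (5) can be conjugated so that every step is close to a reflection. Such a walk never repeats. The next two lemmas make this precise.

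LEMMA 5. *Let $\mathbf p\in T$ and $i\ne j$, and let $E\subseteq M$ be a field containing $E_0$ and $\ell_i(\mathbf p)$. Then $\ell_j(\mathbf p)$ and $\rho_{ij}$ are algebraically dependent over $E$.*

*Proof.* Suppose they are independent, and write $\rho=\rho_{ij}$. Starting at $\mathbf p_0=\mathbf p$, let $\mathbf p_n$ be a $j$-partner of $\mathbf p_{n-1}$ for odd $n$ and an $i$-partner for even $n$. Let $a_n$ and $b_n$ be the values at $\mathbf p_{n-1}$ and $\mathbf p_n$ of the corresponding form $\ell_j$ or $\ell_i$. Put $b_0=\ell_i(\mathbf p)\in E$. By (5),

$$b_n^2=a_n^2+\delta_n,\qquad b_n\ne a_n,\qquad a_{n+1}=b_{n-1}+\rho(b_n-a_n), \tag{6}$$

with $\delta_n\in E$.

Define polynomials by $U_0=0$, $U_1=1$, and $U_{n+1}=-2\rho U_n-U_{n-1}$. For $n\ge1$, $U_n$ has degree $n-1$, and $U_n(-\cos\phi)=\sin n\phi/\sin\phi$. Put $\varepsilon=1/a_1$ and $F_n=E(\rho,\varepsilon,b_1,\dots,b_n)$.

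We claim that $F_n$ embeds over $E(\rho,\varepsilon)$ in the Laurent series field $E(\rho)((\varepsilon))$, so that for $1\le m\le n$ the elements $\varepsilon a_m$ and $\varepsilon b_m$ become power series with constant terms $U_m$ and $-U_m$.

Assume this for $n-1$. By (6), $\varepsilon a_n$ is a power series with constant term $U_n$. If $\delta_n=0$, then $b_n=-a_n$ and the claim follows. If $\delta_n\ne0$, the series

$$Q=(\varepsilon a_n)^2+\delta_n\varepsilon^2$$

has square roots with constant terms $\pm U_n$. It suffices to show that $Q$ is not a square in $F_{n-1}$, for then $\varepsilon b_n$ may be sent to either root. This is clear for $n=1$, where $Q=1+\delta_1\varepsilon^2$.

For $n\ge2$, the number $\rho_0=-\cos(\pi/n)$ is a simple root of $U_n$ and is not a root of $U_1,\dots,U_{n-1}$. Extracting the earlier square roots term by term requires division only by $2U_1,\dots,2U_{n-1}$. So all coefficients of $\varepsilon b_1,\dots,\varepsilon b_{n-1}$ and $\varepsilon a_n$ are regular at $\rho_0$. Hence $F_{n-1}$ embeds in the quotient field of $E[[\rho-\rho_0,\varepsilon]]$.

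In this ring, the part of $Q$ of lowest degree is

$$\big(c(\rho-\rho_0)+c'\varepsilon\big)^2+\delta_n\varepsilon^2,\qquad c=U_n'(\rho_0)\ne0,\quad c'\in E.$$

This quadratic form has rank two, so $Q$ is not a square in the ring. The ring has unique factorization, so $Q$ is not a square in its quotient field either. The claim follows.

Since the $U_n$ are distinct, so are the $a_n$. This contradicts the finiteness of $T$.

LEMMA 6. *Let $d=2$, and write $z^\pm=z_1\pm\sqrt{-1}\,z_2$ for a vector $\mathbf z=(z_1,z_2)$. Let $\mathbf p\in T$, $E=E_0(\|\mathbf p\|^2)$, and $\xi_i=p^+/u_i^+$. Then any two of the $\xi_i$ are algebraically dependent over $E$.*

*Proof.* Suppose $\xi_i$ and $\xi_j$ are independent. Starting at $\mathbf p_0=\mathbf p$, take $i$-partners at odd steps and $j$-partners at even steps. Put $\kappa_n=\|\mathbf p_n\|^2\in E$ and $\lambda=u_j^+/u_i^+$, and define

$$(x_n,y_n)=\begin{cases}(p_{n-1}^+/u_i^+,\ \ p_n^-u_i^+),&n\text{ odd},\\ (p_{n-1}^-u_j^+,\ \ p_n^+/u_j^+),&n\text{ even}.\end{cases}$$

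Then $x_1$ and $\lambda$ are independent over $E$. A step parallel to a unit vector $\mathbf u$ preserves $p^+/u^+-p^-u^+$. Therefore

$$x_n-\frac{\kappa_{n-1}}{x_n}=\frac{\kappa_n}{y_n}-y_n,\qquad x_{n+1}=\lambda y_n. \tag{7}$$

No denominator vanishes. Indeed, if $x_n$ is transcendental over $E(\lambda)$, the preserved quantity is nonzero, so $\mathbf p_n\ne0$. Its coordinates are real, so $\kappa_n\ne0$ and $y_n\neq0$. By (7), $y_n$ and $x_{n+1}$ are again transcendental over $E(\lambda)$.

If $\kappa_n=\kappa_{n-1}$, then $y_n=-x_n$, since the other root of (7) would give $\mathbf p_n=\mathbf p_{n-1}$.

Call any finite sequence with these properties a *chain*. Thus a chain satisfies (7) with all $\kappa_n\in E^*$, has $x_1,\lambda$ independent over $E$, and has $y_n=-x_n$ whenever $\kappa_n=\kappa_{n-1}$. A chain read backward, with $x$ and $y$ exchanged, is a chain with multiplier $1/\lambda$.

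Suppose one of $x_n,y_n$ is represented by a Laurent series with a pole. By Hensel's lemma, (7) then has a series solution for the other with the opposite leading term. Call this the *large root*.

We show by induction on $n$, for all chains at once, that if $\kappa_n\ne\kappa_{n-1}$ the quadratic (7) for $y_n$ is irreducible over $F_{n-1}=E(\lambda,x_1,y_1,\dots,y_{n-1})$.

Apply the induction hypothesis to the first $n-1$ steps read backward. Starting from $y_{n-1}=x_n/\lambda$ and taking large roots, we embed $F_{n-1}$ in $E(x_n)((\lambda))$ over $E(x_n,\lambda)$. For $n=1$ this embedding is immediate. The discriminant of the quadratic is

$$x_n^{-2}\big(x_n^4+(4\kappa_n-2\kappa_{n-1})x_n^2+\kappa_{n-1}^2\big).$$

The quartic has distinct roots, because $\kappa_{n-1}\kappa_n(\kappa_n-\kappa_{n-1})\ne0$. So the discriminant is not a square in $E(x_n)$, and hence not in $E(x_n)((\lambda))$. This proves irreducibility.

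We may now take large roots in the forward direction and embed each $F_n$ in $E(\lambda)((1/x_1))$. The leading term of $x_n$ is $(-\lambda)^{n-1}x_1$. The $x_n$ are therefore distinct, contradicting the finiteness of $T$.

THEOREM 2. *The set $\mathcal A_k(d)$ is contained in a countable union of analytic manifolds of dimension at most $k$. For $d=2$ it is contained in a countable union of analytic manifolds of dimension at most $2$.*

*Proof.* There are countably many choices for the number of samples, their weights, and their grouping into lines for each $i$. For each choice, the normals and distinct samples satisfying the alignment conditions and (1) form a real-analytic subset $Z$ of an open set in a Euclidean space.

A real-analytic set is a countable union of connected analytic manifolds. A proper analytic subset of a connected manifold is such a union with smaller dimensions [12]. Apply these facts repeatedly to the set where the map to angle matrices drops rank. This writes $Z$ as a countable union of manifolds, on each of which that map has constant rank.

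By the rank theorem, a piece of rank $s$ has an image covered by countably many manifolds of dimension $s$. If $s>0$, it also yields a family with $s$ parameters. Apply Lemma 4 to this family.

Fix $\mathbf p\in T$. For $1\le l\le k$, let $E_l$ consist of the elements of $M$ that are algebraic over

$$E_0\big(\ell_i(\mathbf p),\ \rho_{ij}:\ i,j\le l\big).$$

We show that $E_l$ has transcendence degree at most one over $E_{l-1}$. This is clear for $l=1$.

For $l>1$, choose an $i$-partner $\mathbf p+t_i\mathbf u_i$ for each $i<l$. Let $W$ consist of these partners and $\mathbf p$. By (5), $t_i^2+2t_i\ell_i(\mathbf p)\in E_0$, so $t_i\in E_{l-1}$. Hence $\ell_j(\mathbf q)\in E_{l-1}$ for all $\mathbf q\in W$ and $j<l$. There are two cases.

First suppose $\ell_l(\mathbf q)\in E_{l-1}$ for every $\mathbf q\in W$. Then (5) gives $t_i\rho_{il}\in E_{l-1}$ for all $i<l$. Since $t_i\ne0$, we have $E_l=E_{l-1}$.

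Otherwise some $\ell_l(\mathbf q)$ with $\mathbf q\in W$ is transcendental over $E_{l-1}$. Lemma 5, applied at $\mathbf q$, shows that every $\rho_{il}$ with $i<l$ is algebraic over $E_{l-1}(\ell_l(\mathbf q))$. By (5), so is $\ell_l(\mathbf p)$. The transcendence degree increases by one.

Thus $E_k$ has transcendence degree at most $k$ over $E_0$. It contains $\theta_1,\dots,\theta_s$, so Lemma 4(i) gives $s\le k$.

If $d=2$, choose $\mathbf p\ne0$ in $T$, which is possible by Lemma 4(iii). By Lemma 6, the field $E_0(\|\mathbf p\|^2,\xi_1,\dots,\xi_k)$ has transcendence degree at most two over $E_0$. It contains every $\rho_{ij}=\frac12(\xi_i/\xi_j+\xi_j/\xi_i)$. Hence $s\le2$, which completes the proof.

A corollary of Theorems 1 and 2 is that, for $3\le k\le d$ and rational weights, the angle matrices of identity surfaces made of $k$ concurrent hyperplanes form a dense set of Hausdorff dimension exactly $k$. The space of all angle matrices has dimension $k(k-1)/2$. The two numbers first differ at $k=4$.

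THEOREM 3. *Let $d\ge2$. For almost every choice of four unit vectors in $R^d$, no exponential pf surface with equal or rational weights contains four concurrent hyperplanes with these normals, whatever the samples and the value of $h$. If $d\ge4$, the word "concurrent" may be omitted.*

*Proof.* Outside a null set, the map from four unit vectors to their angle matrix is locally a submersion onto a manifold. That manifold has dimension 3 if $d=2$, dimension 5 if $d=3$, and dimension 6 if $d\ge4$. By Theorem 2, $\mathcal A_4(d)$ has dimension at most 2, 4, and 4 in these cases. It is therefore null in the manifold, and its preimage is null.

For $d\ge4$, almost every four normals are linearly independent. Any hyperplanes having such normals are concurrent.

In particular, for $d\ge4$ and $k\ge4$, almost no arrangement of $k$ hyperplanes is a common surface of the n–n rule and the pf classifier of [4]. Nor can almost any such arrangement be made part of one by adding further hyperplanes.

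## 6. CONCLUDING REMARKS

With rational subclass priors, the weighting condition allows every triple of concurrent hyperplanes and almost no quadruple. For $3\le k\le d$, the $2^k$ samples of Lemma 1 already supply as many angular degrees of freedom as design sets of any size. The proof of Theorem 2 uses rationality only through countability, so it holds for weights drawn from any fixed countable set.

Two questions remain. The upper bounds apply to the equal-weight n–n rule, but the construction attaining them uses unequal priors in $D_1$; the exact dimension for equal weights may be smaller. Also, Lemma 4 uses a common point to make the terms of (1) the same for every hyperplane. Arrangements in $R^2$ and $R^3$ with no four concurrent hyperplanes are therefore not covered by Theorem 3.
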